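\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\PC}{\mathsf{PC}}
\newcommand{\bit}{\mathsf{bit}}

\title{The value of edge embeddings in\\ Graph Neural Networks without hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) with edge embeddings can be much shallower than GNNs with node embeddings when the graph has vertices of high degree. On graphs of maximum degree $\Delta$, however, $b$-bit edge embeddings can be replaced by $O(\Delta b)$-bit node embeddings at the cost of one layer. We show that this increase in width cannot be exchanged for a comparable increase in depth. For every $\Delta\ge3$, every $\varepsilon>0$ and every large enough constant $b$, we give a task on graphs of maximum degree $\Delta$ that a symmetric edge-based model solves with $\tilde O(k)$ layers, while every node-based model with at most $(1/2-\varepsilon)\Delta b$ bits per node needs more than $k^2$ layers. Both the constant $1/2$ and the exponent $2$ are optimal for this task, and a quadratic gap persists for randomized models on random inputs. The edge embeddings serve as a cache, so the separation cannot be proved by counting the bits that cross a cut. Our main tool is a lower bound for pointer chasing in which one player consults her input only through a periodically refreshed summary.
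\end{abstract}

\section{Introduction}

A graph neural network (GNN) computes by repeatedly updating embeddings attached to parts of a graph. Most architectures attach them to the nodes. Others, including models for community detection \citep{chen} and for predicting properties of materials \citep{choudhary}, also maintain an embedding on every edge. The second design is more expensive, and one would like to know when it is needed.

\citet{rohatgi} made this question precise by treating a layer as one round of a message-passing protocol with bounded memory. They found tasks on sparse $n$-vertex graphs that an edge protocol solves in $O(1)$ rounds, while a node protocol with $T$ rounds and $B$ bits per node needs $TB=\Omega(\sqrt n)$. On the complete graph they obtained $TB=\Omega(n)$. These separations come from vertices of high degree, or \emph{hubs}. The edges at a hub all see one another, whereas a node protocol must pass the same information through a single embedding.

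The same paper limits this effect. On a graph of maximum degree $\Delta$, an edge protocol with $T$ rounds and $b$ bits can be simulated by a node protocol with
\begin{equation}\label{eq:sim}
T+1\ \text{rounds}\qquad\text{and}\qquad(\Delta+1)\,b\ \text{bits},
\end{equation}
since each node can store the states of its edges and of its self-loop. For bounded degree, only a constant factor in width separates the two models. It is natural to expect that this factor could be paid in depth instead, by sending the same bits more slowly. \citet[Appendix C]{rohatgi} observe that \eqref{eq:sim} caps any separation in the product $TB$, and leave open whether larger depth separations appear when the node memory is held constant.

We show that they do appear, even on graphs of maximum degree three.
\begin{itemize}[leftmargin=*]
\item \emph{Edge embeddings help without hubs.} On bounded-degree graphs, a node protocol can need quadratically more rounds than an edge protocol of the same width. Its product $TB$ then exceeds the one in \eqref{eq:sim} by a factor polynomial in the size of the graph.
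\item \emph{The width in \eqref{eq:sim} is nearly optimal.} The quadratic gap holds for all node widths up to about $\Delta b/2$. This is the point at which the nodes of a $\Delta$-regular graph have as much memory in total as its edges.
\end{itemize}

\section{Overview of results}

Our task is pointer chasing. The input contains two tables $X$ and $Y$. One starts from a fixed address, looks it up in $Y$, looks up the result in $X$, and repeats $k$ times. A single vertex must output one bit of a final lookup.

\begin{theorem*}[Informal]
Fix $\Delta\ge3$, $\varepsilon>0$ and a large enough constant $b$. There are graphs of maximum degree $\Delta$ and size $\mathrm{poly}(k)$ on which:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Every node protocol with at most $(1/2-\varepsilon)\Delta b$ bits needs more than $k^2$ rounds for the task.
\item A symmetric edge protocol with $b$ bits solves it in $\tilde O(k)$ rounds.
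\item Node protocols solve it in $\tilde O(k)$ rounds with $\Delta b/2+O(1)$ bits, and in $\tilde O(k^2)$ rounds with $O(1)$ bits.
\end{itemize}
\end{theorem*}

The formal result is Theorem~\ref{thm:main}. Three consequences are worth recording.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item With $\Delta=3$, the gap holds between node and edge protocols of \emph{equal} width.
\item For any constants $B$ and $\alpha<1$, there are $n$-vertex graphs of bounded degree on which $B$-bit node protocols need $n^{\alpha-o(1)}$ rounds. Edge protocols whose width is an absolute constant need only $n^{\alpha/2+o(1)}$ rounds.
\item As $\Delta$ and $b$ grow, the width in \eqref{eq:sim} is optimal up to a factor $2+o(1)$. This remains true if the simulation may use $\varphi(\Delta,b)\,T^{1.99}$ rounds, for any function $\varphi$.
\end{enumerate}

\paragraph{The role of storage.} The tables lie at distance about $k$ from the output. The edge protocol fetches them once, stores them on nearby edges, and then performs every lookup in polylogarithmic time. The nearby nodes have too little memory to store them. We prove that, however the node protocol encodes and prefetches data, it cannot do much better than to travel back to the input for a constant fraction of the lookups.

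Bandwidth is not the obstacle, since our edge protocol exchanges only $O(1)$ bits per vertex and round, aggregated by a coordinatewise maximum. The slower node protocol has time to read the whole input many times. The proof therefore has to use the fact that it \emph{forgets}, which we do in Section~\ref{sec:cache}.

\paragraph{Random inputs.} The gap is not an artifact of exact computation. On a somewhat larger graph, randomized node protocols need $\Omega(k^2)$ rounds to answer correctly with probability $0.51$ on uniformly random tables (Theorem~\ref{thm:average}).

\section{Related Works}

\paragraph{GNNs as distributed protocols:} \citet{loukas1,loukas2} derived depth--width tradeoffs for node-based GNNs from communication complexity. We work in the models of \citet{rohatgi}, whose lower bounds combine a light cone argument with a count of the bits that leave a bottleneck, or reduce from set disjointness. All of these arguments bound the information crossing a cut, and Remark~\ref{rem:cuts} explains why such bounds cannot give our result.

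\paragraph{Distributed computation with bounded memory:} \citet{beame} proved communication--space tradeoffs for problems with many outputs. \citet{benbasat} study CONGEST with bounded memory. They prove lower bounds for listing cliques and for simulating a multi-pass streaming algorithm at one node, and they speed up the latter by caching the input at nearby nodes. Our lower bound concerns one output bit, with no restriction on how it is computed. Closest in spirit is the work of \citet{chung} on massively parallel computation. They show, in the random oracle model, that a machine holding a constant fraction of the input makes little progress along an adaptive chain of lookups. We use the same source of hardness, but without an oracle: its role is played by a second input table, placed behind a bridge of the graph.

\paragraph{Pointer chasing:} Round--communication tradeoffs for pointer chasing were proved by \citet{nw}, \citet{yehudayoff} and \citet{mao}, among others. \citet{nanongkai} combined such tradeoffs with long paths to get lower bounds in CONGEST. We follow \citet{mao} in maintaining dense rectangles through the density-restoring partition of \citet{gpw}. These round lower bounds do not apply in our setting, where the summaries of a table are in total far longer than the table.

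\section{Setup}

\paragraph{Notation.} Logarithms are in base two, and $\tilde O,\tilde\Theta$ hide powers of $\log k$. Following \citet{rohatgi}, every vertex of a graph $G=(V,E)$ has a self-loop. Loops do not count toward degrees. We write $N_G(v)$ for the vertices adjacent to $v$, including $v$, and $M_G(v)$ for the edges containing $v$. For $e=\{u,v\}$ we put $M_G(e)=M_G(u)\cup M_G(v)$. An input is a labelling $I\in\Phi^E$ over a finite alphabet $\Phi$.

\paragraph{The two models.} The following definitions are those of \citet{rohatgi}. Update rules are arbitrary functions and may depend on $G$.

\begin{definition}[Node protocol]
A node protocol with $T$ rounds and $B$ bits has states $P_t(v)\in\{0,1\}^B$, where $P_0\equiv0$ and
\[P_t(v)=f_{t,v}\bigl((P_{t-1}(u))_{u\in N_G(v)},\,(I(e))_{e\in M_G(v)}\bigr).\]
The output at $v$ is the first bit of $P_T(v)$.
\end{definition}

\begin{definition}[Edge protocol]
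An edge protocol with $T$ rounds and $b$ bits has states $P_t(e)\in\{0,1\}^b$, where $P_0\equiv0$ and
\[P_t(e)=f_{t,e}\bigl((P_{t-1}(e'))_{e'\in M_G(e)},\,I(e)\bigr).\]
The output at $v$ is a function of $(P_T(e))_{e\in M_G(v)}$. Let $Q_t(v)$ be the multiset of states $P_t(e)$ with $e\in M_G(v)$. The protocol is \emph{symmetric} if in each round all edges $e=\{u,v\}$ apply the same function to $I(e)$, $P_{t-1}(e)$ and the unordered pair $\{Q_{t-1}(u),Q_{t-1}(v)\}$, and all vertices obtain their output by applying the same function to $Q_T(v)$.
\end{definition}

A protocol \emph{computes} $g:\cI\to\{0,1\}^V$, where $\cI\subseteq\Phi^E$, if its output at $v$ is $g(I)_v$ for all $I\in\cI$ and $v\in V$.

\begin{definition}[Pointer chasing]
Let $Z$ be a set of $N$ \emph{pointers}. Fix $a_0\in Z$ and a map $\bit:Z\to\{0,1\}$ that takes each value $N/2$ times. For tables $X,Y\in Z^Z$, put $a_{i+1}=X(Y(a_i))$ and
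\[\PC_k(X,Y)=\bit(Y(a_k)).\]
\end{definition}

\section{Depth separation on graphs of bounded degree}\label{sec:main}

In the theorem, $d$ is the memory a vertex of degree $\Delta$ obtains if every edge reserves $c$ bits for control and divides the rest between its endpoints. Thus $d=(1/2-O(1/b))\Delta b$.

\begin{theorem}[Main, separation without hubs]\label{thm:main}
There is an absolute constant $c$ for which the following holds. Fix $0<\alpha<\varepsilon<1$, and let $k$ be a sufficiently large power of two. Let $\Delta\ge3$ and $b\ge c+2$ be integers with $\Delta b\le k$, and put
\[d=\Delta\lfloor(b-c)/2\rfloor,\qquad L=(d+\log k)^2.\]
There are a graph $G$ of maximum degree $\Delta$ with $\tilde\Theta((k^2d)^{1/\alpha})$ vertices, an alphabet $\Phi$ of size $O(\Delta^2)$, a set $\cI\subseteq\Phi^E$ and a function $g:\cI\to\{0,1\}^V$ such that:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
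\item Every node protocol with $B\le(1-\varepsilon)d$ bits that computes $g$ has more than $k^2$ rounds.
\item A symmetric edge protocol with $b$ bits computes $g$ in $O(kL)$ rounds.
\item A node protocol with $d+c$ bits computes $g$ in $O(kL)$ rounds, and one with $c$ bits computes $g$ in $O(k^2L)$ rounds.
\end{enumerate}
The implied constants depend only on $\alpha$.
\end{theorem}

We first describe the graph, then the ingredients of the two bounds, and then give the proof.

\paragraph{The graph.} Let $h$ be the least integer such that $N:=d2^h$ satisfies
\begin{equation}\label{eq:h}
N^\alpha\ge k^2d\log k.
\end{equation}
Then $2^h\ge k^2$ and $\log N=O(\log k)$. Let $Z=\{0,1\}^h\times\{0,\dots,d-1\}$. A pointer $(\gamma,j)$ is written with $w:=h+\lceil\log d\rceil\le\log N+1$ bits, as $\gamma$ followed by $j$ in binary. Let $\bit$ return the first of these bits, and let $a_0=(0^h,0)$. Put $\ell=kw$. A \emph{wing} has the following parts.
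\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The \emph{dial} is a path with vertices $0,\dots,d-1$. Its vertex $0$ is called the \emph{gate}.
\item The \emph{tree} is a complete binary tree with leaves $\gamma\in\{0,1\}^h$. Its root is adjacent to the gate.
\item There is a \emph{cell} $\langle\gamma,i\rangle$ for each $\gamma\in\{0,1\}^h$ and $i\in[w]$. Leaf $\gamma$ is adjacent to $\langle\gamma,1\rangle$.
\item The leaves are divided into groups of $k$, and each group has a \emph{lane}. This is a path that runs through $d\ell$ new \emph{source} vertices, then $k$ new \emph{delay} vertices, then the $\ell$ cells of the group in lexicographic order, and finally one new end vertex.
\item \emph{Chords} join $\langle\gamma,i\rangle$ to $\langle\gamma\oplus u,i\rangle$ for all $u\in\Gamma_i$. Here $\Gamma_i\subseteq\{0,1\}^h$ is any set of vectors of odd weight, of size $\Delta-3$ for $i=1$ and $\Delta-2$ for $i>1$.
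\end{itemize}
The graph $G$ consists of a left and a right wing, with one edge joining their gates. Cells have degree exactly $\Delta$, and all other vertices have degree at most three. There are $\Theta(Nw)$ vertices, as the theorem claims. The number of vertices in a wing that are not sources is at most
\begin{equation}\label{eq:count}
2^hw+2^{h+1}+2^h+2^h/k+d\ \le\ 2^h(w+5)\ \le\ \frac Nd(\log N+6).
\end{equation}
A path from a source to a gate contains all delay vertices of that source's lane, so it has length more than $k$.

\paragraph{The task.} The input $I(X,Y)$ has one data bit on the loop of each source. In the left wing, the $i$th bit of $X(\gamma,j)$ is placed $k+(j+1)\ell$ steps before the cell $\langle\gamma,i\rangle$ on its lane. This uses every source exactly once. The table $Y$ is placed in the right wing in the same way. All other label information is independent of $(X,Y)$ and describes the local structure of $G$ (Appendix~\ref{app:upper}). Let $\cI=\{I(X,Y):X,Y\in Z^Z\}$. The function $g$ equals $\PC_k(X,Y)$ at the left gate and $0$ elsewhere.

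\paragraph{Lower bound for node protocols:} During any $k$ consecutive rounds, the table $X$ affects the left gate only through what was already stored near the gate. We capture this with a restricted kind of two-party protocol.

\begin{definition}[Protocol with a cache]
An \emph{$(R,C,S)$-protocol} is a deterministic protocol between Alice, who holds $X$, and Bob, who holds $Y$. It has $R$ phases of $C$ bits each, and its transcript determines its output. For each phase and each transcript of the earlier phases, there is a map $\sigma:Z^Z\to\{0,1\}^S$ such that every bit Alice sends in the phase is determined by the \emph{cache} $\sigma(X)$ and the bits exchanged so far.
\end{definition}

Interaction within a phase is unrestricted, and the cache may be any function of $X$.

\begin{lemma}\label{lem:reduction}
For every node protocol on $G$ with $T$ rounds and $B$ bits, there is a $(\lceil T/k\rceil,2kB,S)$-protocol with $S\le(B/d)N(\log N+6)$ whose output on $(X,Y)$ is the output of the left gate on $I(X,Y)$.
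\end{lemma}

\begin{proof}
Let $u$ and $u'$ be the left and right gates. Alice simulates the left wing and Bob the right wing. After simulating round $t$ they exchange $P_t(u)$ and $P_t(u')$, which is all they need to continue. A phase consists of $k$ rounds, and the last phase is padded with zeros.

Let $U$ be the set of vertices of the left wing within distance $k$ of $u$. It contains no source, so the labels of all edges meeting $U$ are fixed. For the phase that starts after round $t$, let $\sigma(X)=(P_t(v))_{v\in U}$. Given the earlier transcript this is a function of $X$, and \eqref{eq:count} bounds its length. By induction on $s\le k$, if $v$ is in the left wing and within distance $k-s$ of $u$, then $P_{t+s}(v)$ is determined by $\sigma(X)$ and $P_t(u'),\dots,P_{t+s-1}(u')$. Indeed, each neighbor of $v$ is either $u'$ or a vertex of the left wing within distance $k-s+1$ of $u$. Taking $v=u$ gives the required property of Alice's messages.
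\end{proof}

Our main technical result, proved in Section~\ref{sec:cache}, says that a cache slightly smaller than the table forces the number of phases to be linear in $k$.

\begin{theorem}[Pointer chasing with a cache]\label{thm:cache}
For all $\alpha,\eta\in(0,1)$ there is a constant $A$ such that the following holds for $k\ge A$. Let $\Pi$ be an $(R,C,S)$-protocol with $S\le(1-\eta)(1-\alpha)N\log N$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item If $R\le k$ and $N^\alpha\ge Ak(C+\log N)$, then $\Pi$ does not compute $\PC_k$.
\item If $R\le\eta k/4$ and $N^\alpha\ge Ak^2(C+\log N)$, then $\Pi$ agrees with $\PC_k$ on at most a $1/2+\eta$ fraction of all pairs $(X,Y)$.
\end{enumerate}
\end{theorem}

\paragraph{Upper bound for edge protocols:} Each cell uses its $\Delta$ edges as $d$ bits of private memory. All lanes shift their data forward in parallel, and the cell $\langle\gamma,i\rangle$ records the $i$th bit of the $d$ entries with addresses $(\gamma,\cdot)$. A pointer $(\gamma,j)$ is then represented by one token on leaf $\gamma$ and one on vertex $j$ of the dial. A lookup reads the selected entry bit by bit and uses these bits to steer the tokens of the other wing. Appendix~\ref{app:upper} gives the details and proves the following.

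\begin{lemma}\label{lem:upper}
For a suitable absolute constant $c$ and suitable fixed labels from an alphabet of size $O(\Delta^2)$, the function $g$ is computed in $O(k(d+w)^2)$ rounds by a symmetric edge protocol with $b$ bits, and by a node protocol with $d+c$ bits. It is computed in $O(k^2(d+w)^2)$ rounds by a node protocol with $c$ bits.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 2 and 3 follow from Lemma~\ref{lem:upper}, since $w=O(\log k)$. For Part 1, use $\alpha<\varepsilon$ to choose $\eta>0$ with $1-\varepsilon<(1-\eta)(1-\alpha)$. Suppose a node protocol with $T\le k^2$ and $B\le(1-\varepsilon)d$ computes $g$. Lemma~\ref{lem:reduction} gives an $(R,C,S)$-protocol for $\PC_k$ with $R\le k$ and $C\le2kd$. For large $k$,
\[S\le(1-\varepsilon)N(\log N+6)\le(1-\eta)(1-\alpha)N\log N.\]
Moreover $Ak(C+\log N)=O(k^2d)$, which is at most $N^\alpha$ for large $k$ by \eqref{eq:h}. This contradicts Theorem~\ref{thm:cache}(a).
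\end{proof}

\begin{remark}[Inputs and labels]
The restriction to $\cI$ is not needed for the separation. If we extend $g$ to $\Phi^E$ by the output of the edge protocol, Parts 1 and 2 remain true. The fixed labels serve only to make the edge protocol symmetric. Without that requirement they can be built into the update rules, and a binary alphabet suffices.
\end{remark}

\begin{remark}[Why counting bits across cuts is not enough]\label{rem:cuts}
The fast node protocol of Part 3 shows only $O(1)$ bits to its neighbors in each round, and its other $d$ bits are private. Lemma~2 and the disjointness reduction of \citet{rohatgi}, like reductions from CONGEST, remain valid when nodes have unlimited private memory and $B$ counts only the visible bits. On our task, such arguments therefore cannot prove a lower bound on $TB$ larger than $O(kL)$.
\end{remark}

\section{Pointer chasing with a bounded cache}\label{sec:cache}

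In this section we prove Theorem~\ref{thm:cache}. We reveal the pointers one at a time, and maintain a rectangle of inputs on which the next address $q=Y(a_i)$ is almost uniform. With constant probability the cache says little about $X(q)$. In that case we run an entire phase of the protocol, and show that Bob is unlikely to disclose the entry of $Y$ that will be needed next.

We cannot afford to fix the value of even one cache, because it may describe most of $X$. So we condition on the cache only to bound one probability, and we never restrict the rectangle by it. The rectangle shrinks only according to the short transcript. This is how the proof uses forgetting.

Throughout, put
\[\lambda=1+\eta/2,\qquad K=N^\alpha,\qquad W=C+5\log N,\qquad m=kW/\log\lambda.\]
In both parts of the theorem, taking $A$ large makes $N$ as large and $m/K$ as small as we like. In part (b) it also makes $km/K$ as small as we like.

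\paragraph{Flat sets.} Consider pairs $(\cA,F)$ where $\cA\subseteq Z^Z$ is nonempty, $F\subseteq Z$, and all tables in $\cA$ agree on $F$. The pair is \emph{flat} if, for every $J\subseteq Z\setminus F$ and $y\in Z^J$, at most a $(\lambda/N)^{|J|}$ fraction of the tables in $\cA$ equal $y$ on $J$. Define the potential
\[\Psi(\cA,F)=(N-|F|)\log N-\log|\cA|+|F|\log\lambda.\]
Since $|\cA|\le N^{N-|F|}$, we have $|F|\le\Psi/\log\lambda$. Also $\log|\cA|=N\log N-\Psi-|F|\log(N/\lambda)$. Hence
\begin{equation}\label{eq:pot}
\Psi(\cA,F)\le kW\quad\Longrightarrow\quad|F|\le m\ \text{ and }\ \log|\cA|\ge(N-m)\log N.
\end{equation}
The next lemma is a form of the density-restoring partition of \citet{gpw}. Appendix~\ref{app:partition} includes its short proof.

\begin{lemma}\label{lem:partition}
For every pair $(\cA,F)$ there are a partition of $\cA$ into sets $\cA_j$, and sets $F_j\supseteq F$, such that every $(\cA_j,F_j)$ is flat, and all but a $1/N$ fraction of $\cA$ lies in parts with $\Psi(\cA_j,F_j)\le\Psi(\cA,F)+\log N$.
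\end{lemma}

We fix one such partition for every pair.

\begin{definition}[Configuration]
A \emph{configuration of level $i$ with counter $r\le R$} consists of flat pairs $(\cX,F_X)$ and $(\cY,F_Y)$ such that:
\begin{enumerate}[label=(C\arabic*),leftmargin=*,itemsep=0pt]
\item the pointer $a_i$ and the transcript of the first $r$ phases of $\Pi$ are constant on $\cX\times\cY$;
\item both pairs have potential at most $iW$;
\item $a_i\notin F_Y$.
\end{enumerate}
\end{definition}

\begin{claim}\label{claim:step}
Consider a configuration of level $i<k$ with counter $r$. Its rectangle $\cX\times\cY$ can be partitioned into rectangles, each called a \emph{hit} or a \emph{miss}, so that the rectangle containing a uniformly random $(X,Y)\in\cX\times\cY$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item It is a miss with probability at least $\eta/2$.
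\item With probability at least $1-8m/K$, it is the rectangle of a configuration of level $i+1$, whose counter is $r$ for a hit and $\min(r+1,R)$ for a miss.
\end{enumerate}
\end{claim}

\begin{proof}
By (C1), phase $r+1$ uses the same cache map $\sigma$ on all of $\cX\times\cY$. If $r=R$, let $\sigma$ be constant. For $X\in\cX$ and $z\in Z$, call $(X,z)$ a \emph{miss} if
\[\Pr_{X'\in\cX}\bigl[X'(z)=X(z)\ \big|\ \sigma(X')=\sigma(X)\bigr]\le1/K,\]
and a \emph{hit} otherwise. Run the following auxiliary protocol on $\cX\times\cY$.
\begin{enumerate}[itemsep=0pt]
\item Bob sends $q=Y(a_i)$.
\item Alice announces whether $(X,q)$ is a hit or a miss.
\item If it is a miss and $r<R$, they run phase $r+1$ of $\Pi$.
\item Alice sends $a_{i+1}=X(q)$.
\end{enumerate}
Each transcript defines a rectangle $\cX'\times\cY'$, where $\cX'\subseteq\cX$ and $\cY'\subseteq\cY$ are the inputs consistent with the messages of Alice and of Bob, respectively. Apply Lemma~\ref{lem:partition} to $(\cX',F_X)$ and $(\cY',F_Y)$, and take all products of parts. These products form our partition, and Step 2 determines which are hits. Their sides are flat, and they satisfy (C1) for level $i+1$ and the stated counter.

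\smallskip\noindent\emph{Misses are frequent.} Let $\rho_z$ be the probability that $(X,z)$ is a hit. Given $\sigma(X)$, fewer than $K$ values of $X(z)$ produce a hit. The conditional Shannon entropy therefore satisfies
\[H(X(z)\mid\sigma(X))\le1+\rho_z\log K+(1-\rho_z)\log N=1+\log N-\rho_z(1-\alpha)\log N.\]
On the other hand, subadditivity and \eqref{eq:pot} give
\[\sum_zH(X(z)\mid\sigma(X))\ge H(X\mid\sigma(X))\ge(N-m)\log N-S.\]
Since $m\le N^\alpha$, it follows that
\[\sum_z\rho_z\le\frac{S+N+m\log N}{(1-\alpha)\log N}\le(1-\eta+o(1))N\qquad\text{as }N\to\infty.\]
The address $q$ is independent of $X$. By (C3) and flatness, it takes each value with probability at most $\lambda/N$. So a hit has probability at most $(1+\eta/2)(1-\eta+o(1))$, which is at most $1-\eta/2$ for large $N$. This proves (i).

\smallskip\noindent\emph{The potentials stay small.} The auxiliary protocol has at most $2^{C+1}N^2$ transcripts. Except with probability $1/N$, the rectangle $\cX'\times\cY'$ thus has relative size at least $2^{-C-1}N^{-3}$, and then so does each of its sides. In that case passing to $\cX'$ and $\cY'$ raises each potential by at most $C+1+3\log N$. The two partitions add at most $\log N$ more, except with probability $2/N$. The total increase is at most $W$, so (C2) fails with probability at most $3/N$.

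\smallskip\noindent\emph{The next entry of $Y$ stays free.} Let $F'_Y$ be the new fixed set on Bob's side. If (C2) holds and (C3) fails, then by \eqref{eq:pot} the event
\[\mathcal E=\{\,X(q)\in F'_Y\ \text{ and }\ |F'_Y|\le m\,\}\]
occurs. Step 4 does not affect $\cY'$. Hence $F'_Y$ is determined by $Y$ and the transcript of Steps 1--3.

For misses, condition on $Y$ and on $\sigma(X)$. These determine the transcript of phase $r+1$, if there is one, so $F'_Y$ is the same set for all $X$ that produce a miss. By the definition of a miss and the independence of $X$ and $Y$, each value of $X(q)$ that produces a miss has conditional probability at most $1/K$. Thus $\Pr[\mathcal E\text{ and miss}]\le m/K$.

For hits, condition on $Y$ only. Step 3 is skipped, so $F'_Y$ is the same set for all $X$ that produce a hit. If $q\notin F_X$, flatness shows that $X(q)$ lies in a given set of size at most $m$ with probability at most $\lambda m/N$. Also $\Pr[q\in F_X]\le\lambda m/N$. Thus $\Pr[\mathcal E\text{ and hit}]\le2\lambda m/N$.

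Altogether, (C2) or (C3) fails with probability at most $3/N+m/K+2\lambda m/N\le8m/K$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cache}]
Call a configuration \emph{final} if it has level $k$ and counter $R$. On its rectangle the output of $\Pi$ is constant. By (C3) and flatness, $\bit(Y(a_k))$ takes each value there with probability at most $\lambda/2$. So $\Pi$ is correct on at most a $1/2+\eta/4$ fraction of that rectangle.

Taking $\cX=\cY=Z^Z$ and $F_X=F_Y=\emptyset$ gives a configuration of level $0$ with counter $0$.

For (a), choose $A$ so that $8m/K<\eta/2$. Then the partition in Claim~\ref{claim:step} always contains a miss that is a configuration of the next level. Passing to such a miss $k$ times yields counter $\min(k,R)=R$. This configuration is final, so $\Pi$ errs on some input.

For (b), draw $(X,Y)$ uniformly and apply Claim~\ref{claim:step} $k$ times, always passing to the rectangle that contains $(X,Y)$. Stop if this rectangle is not a configuration as in (ii). Given the past, $(X,Y)$ is uniform on the current rectangle, so we stop with probability at most $8km/K$. Count all steps after a stop as misses. By (i), the number of misses stochastically dominates a binomial variable with parameters $k$ and $\eta/2$. By the Chernoff bound, it is less than $\eta k/4$ with probability at most $e^{-\eta k/16}$. Outside these two events we reach a final configuration. Hence $\Pi$ is correct with probability at most
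\[1/2+\eta/4+8km/K+e^{-\eta k/16},\]
which is at most $1/2+\eta$ when $A$ is large.
\end{proof}

\section{Depth separation on random inputs}\label{sec:average}

A trained model is usually asked to be right on most inputs only. The separation survives this relaxation. By a randomized node protocol we mean an arbitrary distribution over node protocols with the same $T$ and $B$, so the randomness is shared and occupies no memory.

\begin{theorem}\label{thm:average}
Fix $0<\alpha<\varepsilon<1$ and $\delta>0$. Theorem~\ref{thm:main} holds for a graph with $\tilde\Theta((k^3d)^{1/\alpha})$ vertices, with Part 1 replaced by the following statement. Every randomized node protocol with $B\le(1-\varepsilon)d$ bits that outputs $g(I)$ with probability more than $1/2+\delta$, for uniformly random $I\in\cI$, has $\Omega(k^2)$ rounds. The implied constant depends only on $\alpha,\varepsilon,\delta$.
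\end{theorem}

\begin{proof}
Use the same construction with $k^3$ in place of $k^2$ in \eqref{eq:h}. Lemmas~\ref{lem:reduction} and~\ref{lem:upper} are unaffected, and still $w=O(\log k)$. By averaging, we may assume that the node protocol is deterministic. Choose $0<\eta\le\delta$ with $1-\varepsilon<(1-\eta)(1-\alpha)$, and suppose that $T\le\eta k^2/8$. For large $k$, Lemma~\ref{lem:reduction} gives an $(R,C,S)$-protocol with
\[R\le\eta k/4,\qquad S\le(1-\eta)(1-\alpha)N\log N,\qquad Ak^2(C+\log N)=O(k^3d)\le N^\alpha.\]
By Theorem~\ref{thm:cache}(b), its success probability is at most $1/2+\delta$.
\end{proof}

\section{Conclusions and future work}

Edge embeddings can save depth by providing storage, even when the graph has no hubs. Narrowing the known node simulation by slightly more than a factor of two can square the depth it needs. Our graphs are built for this purpose, and the results concern representation only.

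Two questions remain. First, the quadratic gap is tight for our task, but we do not know whether it is the largest possible on bounded-degree graphs. In particular, we do not obtain the super-polynomial separation that \citet{rohatgi} mention as a possibility. Second, for node widths between about $\Delta b/2$ and $\Delta b$, the nodes can store all edge states but may have too little room to update them. We do not know whether a large depth separation is possible in this range.

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:upper}

We prove Lemma~\ref{lem:upper} by writing one program for $g$ and then running it in each model.

\paragraph{Programs.} Each vertex has $O(1)$ one-bit \emph{flags}, and each cell also has $d$ one-bit \emph{slots} numbered $0,\dots,d-1$. Initially the flags of a vertex contain its data bit, if it has one, and its \emph{marks}. The marks record its wing, the part of the wing it belongs to, and whether it is a gate, a root or the leaf $0^h$. All other flags and slots are zero.

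There are seven \emph{types} of directed edges: forward along a lane, forward along a dial, backward along a dial, to a left child, to a right child, from a leaf to its cell, and along any non-loop edge in either direction. A program is a fixed sequence of the following instructions, each executed by all vertices at once.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \textsc{Local}: apply a given function to one's own flags.
\item \textsc{Pass}: set a given flag of $v$ to the OR of another given flag over all $u$ such that $u\to v$ has a given type.
\item \textsc{Store}$(j)$ and \textsc{Load}$(j)$: each cell copies a given flag to slot $j$, or slot $j$ to a given flag.
\end{itemize}

\begin{claim}\label{claim:program}
There is a program with $O(k(d+w)^2)$ instructions that leaves $g(I)_v$ in a designated flag of every vertex $v$, for all $I\in\cI$. Its number of flags is an absolute constant.
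\end{claim}

\begin{proof}
The \emph{core} consists of the dials, trees and cells of both wings. It has diameter $O(d+w)$. By flooding, $O(d+w)$ instructions let every core vertex learn the OR of a flag over the core. We call this a \emph{broadcast}. By writing to a scratch flag and then using \textsc{Local}, we can restrict a \textsc{Pass} or \textsc{Load} to a marked part of the core, or make it conditional on a broadcast bit.

\smallskip\noindent\emph{Filling the slots.} Copy the data bits to a flag \textsf{stream}, and shift it $k$ steps forward along the lanes. Then, for $j=0,\dots,d-1$, shift it $\ell$ more steps and execute \textsc{Store}$(j)$. At that moment the data have moved $k+(j+1)\ell$ steps. So slot $j$ of $\langle\gamma,i\rangle$ receives the $i$th bit of entry $(\gamma,j)$ of that wing's table. This takes $O(dkw)$ instructions.

\smallskip\noindent\emph{One lookup.} A wing \emph{holds} $(\gamma,j)$ if a token flag is set at its leaf $\gamma$ and its dial vertex $j$, and nowhere else in $G$. Suppose that one wing, called active, holds $(\gamma,j)$. The following steps make the other wing hold entry $(\gamma,j)$ of the active table.
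\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item For $j'=0,\dots,d-1$, broadcast whether the dial token is at the active gate. If it is, \textsc{Load}$(j')$ into a flag \textsf{val}. Then move the dial token one step backward, deleting it if it was at the gate. The load takes effect exactly when $j'=j$. Afterwards \textsf{val} at the active cell $\langle\gamma,i\rangle$ is the $i$th bit of the desired entry.
\item Move the leaf token to $\langle\gamma,1\rangle$. Create tokens at the root and the gate of the other wing.
\item For $i=1,\dots,w$, broadcast \textsf{val} from the cell with the token, and advance that token along its lane. If $i\le h$, move the other wing's tree token to the child named by the broadcast bit. If $i>h$ and the bit is $1$, move the other wing's dial token $2^{w-i}$ steps forward.
\item Delete the remaining token in the active wing.
\end{enumerate}
There are $d+w$ broadcasts, and $\sum_{i>h}2^{w-i}<2d$. So a lookup takes $O((d+w)^2)$ instructions.

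\smallskip\noindent\emph{The whole program.} Fill the slots, and use the marks to make the right wing hold $a_0$. Perform $2k+1$ lookups in alternating wings. The last one reads $Y(a_k)$, so the first bit broadcast in its Step 3 is $\PC_k(X,Y)$. The left gate copies this bit to the designated flag, which stays zero everywhere else.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
\emph{The edge protocol.} Without its chords and loops, $G$ has maximum degree three and hence a proper $4$-coloring. Every chord joins cells whose vectors $\gamma$ have different parity. So $G$ without its loops has a proper coloring $\chi$ with eight colors. Let each cell number its $\Delta$ non-loop edges from $0$ to $\Delta-1$.

The label of a loop gives the color, marks and data bit of its vertex. The label of any other edge gives three things for each endpoint: its color, the types of the edge when directed toward it, and, if it is a cell, the number it assigns to the edge. There are $O(\Delta^2)$ possible labels.

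A state has a \emph{control field} of $c$ bits, consisting of a color, a set of flags, and a \emph{mailbox} with one bit per color. This defines the absolute constant $c$. The loop at $v$ stores $\chi(v)$ and the flags of $v$, and keeps its mailbox zero. Other edges keep their color and flag bits zero. Each of them also has two blocks of $p=\lfloor(b-c)/2\rfloor$ bits, one per endpoint, ordered by color. Slot $j$ of a cell is bit $j\bmod p$ of its block in its edge number $\lfloor j/p\rfloor$. This accommodates all $d=\Delta p$ slots, and states have at most $b$ bits.

Let $\omega(v)$ be the bitwise OR of the control fields of the edges in $M_G(v)$. It is a function of the multiset of their states, and it contains the color and flags of $v$. An edge $\{u,v\}$ in a symmetric protocol therefore sees $\omega(u)$ and $\omega(v)$, and can match them to the two halves of its label by color.

In the first round the loops initialize their states from their labels. Each instruction then takes two rounds. In the first of these, every non-loop edge $\{u,v\}$ clears its mailbox and does the following for $v$, and likewise for $u$.
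\begin{itemize}[leftmargin=*,itemsep=0pt]
\item For \textsc{Pass}, if $u\to v$ has the given type, it copies the given flag of $u$ to mailbox bit $\chi(v)$.
\item For \textsc{Load}$(j)$, if it holds slot $j$ of $v$, it copies that slot to mailbox bit $\chi(v)$.
\item For \textsc{Store}$(j)$, if it holds slot $j$ of $v$, it overwrites that slot with the given flag of $v$.
\end{itemize}
In the second round the loop at $v$ updates its flags, using mailbox bit $\chi(v)$ of $\omega(v)$ for \textsc{Pass} and \textsc{Load}. As $\chi$ is proper, this bit is the OR of exactly the messages addressed to $v$. At the end, $v$ outputs the designated flag in $\omega(v)$. All edges use the same rule in each round, so the protocol is symmetric. By Claim~\ref{claim:program} it computes $g$ in $O(k(d+w)^2)$ rounds.

\smallskip\noindent\emph{The node protocols.} With $d+c$ bits, a vertex stores its own flags and slots. After one round of initialization, it executes one instruction per round. Its neighbors read only its flags.

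With $c$ bits, we drop the slots and repeat the shifting within every lookup. At the start of Step 1, copy the data bits to \textsf{stream} and shift by $k$. Before iteration $j'$ of Step 1, shift by another $\ell$. The flag \textsf{stream} of each cell then equals what slot $j'$ would have contained, and we use it in place of \textsc{Load}$(j')$. This adds $O(dkw)$ rounds to each of the $2k+1$ lookups, for a total of $O(k^2(d+w)^2)$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:cache}}\label{app:partition}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Start with $\cR=\cA$ and repeat the following while $\cR$ is nonempty. Choose an inclusion-maximal $J\subseteq Z\setminus F$ for which there is $y\in Z^J$ such that at least a $(\lambda/N)^{|J|}$ fraction of $\cR$ equals $y$ on $J$. Such a $J$ exists because the empty set qualifies. Let the next part $\cA_j$ consist of these tables, put $F_j=F\cup J$, and remove $\cA_j$ from $\cR$.

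If a nonempty $J'\subseteq Z\setminus F_j$ violated the flatness of $(\cA_j,F_j)$, then $J\cup J'$ would also qualify, contradicting maximality. So every part is flat. From $|\cA_j|\ge(\lambda/N)^{|J|}|\cR|$ we get
\[\Psi(\cA_j,F_j)\le\Psi(\cA,F)+\log(|\cA|/|\cR|),\]
where $\cR$ is the remainder just before $\cA_j$ is removed. The last term exceeds $\log N$ only once $|\cR|<|\cA|/N$. The parts removed from then on contain less than a $1/N$ fraction of $\cA$.
\end{proof}

\end{document}
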